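# Achieving Layer-Wise Byzantine Robustness via Logarithmically Many Benign Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Byzantine defenses in Federated Learning (FL) select a set of clients that look benign and average their updates. Model-wise defenses select one set, whereas LASA selects one for each of the $L$ layers. We ask how many distinct sets are needed to bound the error of every layer by that layer's own benign variance. Suppose that $f=\varepsilon n$ of the $n$ clients are malicious and that the layers share $g\le f$ sets. We show that a covering number decides exactly when such a bound exists, which puts the breakdown point at order $L^{-1/g}$. We then determine the best robustness coefficient, up to absolute constants, wherever it is at most one. It is $\varepsilon L$ for a single set and
$$\varepsilon\,(L/\ln L)^{2/(g+1)}\qquad\text{for } g\ge2 .$$
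A rule with polynomial expected running time attains this rate, and arbitrary nonnegative weights cannot improve it. For $\ln L\le f\le n/16$, the optimal coefficient $O(\varepsilon)$ therefore takes $\Theta(\log L)$ sets. If the bound is required only in expectation, the answer for wide layers drops to $\Theta(\log\log L+\log L/\log(1/\varepsilon))$.

## 1 Introduction

In FL, a server trains a model by averaging updates that clients compute on private data. One malicious client can move this average anywhere, so the server usually filters the updates first. Multi-Krum [4], for example, selects one set of clients and uses it for the entire model.

Xu, Zhang and Hu [15] argue that this is too coarse, because layers differ widely in magnitude. Their rule LASA sparsifies the updates and then builds a separate *benign set* for each layer. Its analysis bounds the error summed over the layers. Model-wise filters can also control that sum, so the analysis does not show what the additional sets buy.

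We study the guarantee that their motivation suggests: each layer should be accurate on its own scale. *How many benign sets does this take?* The obvious way to use $g$ sets is to split the layers into $g$ fixed blocks, which improves on a single set by a factor of about $g$. We show that letting the layers choose among the sets changes the exponent of $L$. Our contributions are the following.

- We characterize exactly when $g$ sets give any finite layer-wise guarantee (Theorem 1). A second set already raises the breakdown point from order $1/L$ to order $1/\sqrt L$.
- We introduce the rule Peel-and-Pair and prove a matching lower bound, including the logarithmic factor and with constants independent of $g$ (Theorem 2). This is our main result.
- We determine how many sets give the optimal coefficient, both on every run and in expectation (Theorem 3).

## 2 Related Works

**Robust aggregation.** Allouah et al. [1] define $(f,\kappa)$-robustness, prove $\kappa\ge f/(n-2f)$, and attain this order away from the breakdown point. Bareilles et al. [3] bound the coefficient of Multi-Krum. These results concern the update as a whole. García-Márquez et al. [6] show that applying a rule layer by layer preserves $(\alpha,f)$-Byzantine resilience. Like LASA, this makes $L$ selections. To our knowledge, the number of selections has not been studied as a resource.

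**Cellwise outliers.** The closest lower bounds come from statistics. When different coordinates can have different outliers, many estimators that treat observations as a whole break down at a contamination level of order one over the dimension [2, 14]. Our $1/L$ breakdown point for one set is the same phenomenon. The rates for two or more sets, and their optimality, are new to our knowledge.

**Sampling and designs.** Choosing among a few random subsample means is the idea of median-of-means [9], and is related to bucketing [10]. Our $O(\log L)$ upper bound applies that idea. The pairing step is a version of the Kővári–Sós–Turán argument [11] in which both sides must also approximate many vector means. The union bound in our lower bound follows the usual existence proof for dispersers [13]. For covering designs, see [7].

## 3 Our Solution: Peel-and-Pair

Let $1\le f<n/2$, $\varepsilon=f/n$, $h=n-f$ and $L\ge2$. The server knows $f$. Client $i$ contributes $x_i=(x_i^1,\dots,x_i^L)$, where $x_i^l\in\mathbb R^{d_l}$ and $d_l\ge2$. In LASA these would be the sparsified updates. For nonempty $S\subseteq[n]$, write
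$$\bar x_S^l=\frac1{|S|}\sum_{i\in S}x_i^l,\qquad V_S^l=\frac1{|S|}\sum_{i\in S}\|x_i^l-\bar x_S^l\|^2 .$$

**Definition 1 ($g$-set filter).** A *$g$-set filter* inspects all updates, chooses at most $g$ nonempty sets $S_a\subseteq[n]$ and an index $a(l)$ for each layer, and outputs $\hat x^l=\bar x^l_{S_{a(l)}}$. A *weighted* $g$-set filter instead chooses at most $g$ vectors $w^a\in[0,\infty)^n$ and outputs $\hat x^l=\sum_iw_i^{a(l)}x_i^l$.

The weights need not sum to one, so they can also express norm clipping.

**Layer-wise screening.** In layer $l$, score each client by the sum of squared distances to its $h$ nearest updates, itself included, as in Krum. Let $Q^l$ be the $h$ clients nearest to a minimizer of the score. The *flagged set* is
$$F^l=([n]\setminus Q^l)\cup\{i\in Q^l:\|x_i^l-\bar x^l_{Q^l}\|^2>V^l_{Q^l}/\varepsilon\}.$$
Put $y_i^l=(x_i^l-\bar x^l_{Q^l})/\sqrt{V^l_{Q^l}}$, except that $y_i^l=0$ if $i\in F^l$ or $V^l_{Q^l}=0$. A nonempty set $S$ *$t$-serves* layer $l$ if $S\cap F^l=\emptyset$ and $\|\bar y_S^l\|^2\le t\varepsilon$. The server can check this condition.

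**Pairing.** Given a set $R$ of layers and a tolerance $t$, put
$$r=\sqrt t\ln t,\qquad D=\lceil2fr\rceil,\qquad q=\frac1{48f\sqrt t}.$$
Let $I$ contain the clients flagged in at most $r$ layers of $R$. For $j\in I$, let
$$\Gamma_j=I\cap\bigcup\{F^l:l\in R,\ j\in F^l\}.$$
Form $A$ by including each client of $I$ independently with probability $q$. Then form $Z$ by including each $j\in I$ with $\Gamma_j\cap A=\emptyset$ independently with probability $(1-q)^{D-|\Gamma_j|}$. No flagged set of $R$ meets both $A$ and $Z$. The thinning gives all clients of $I$ the same probability of entering $Z$.

**Algorithm 1: Peel-and-Pair** (for $g\ge2$ and tolerance $t$)

1. Screen every layer and set $R\leftarrow[L]$.
2. Repeat $g-2$ times, or until $R$ is empty. Draw uniform sets of size $\lceil1/(\varepsilon\sqrt t)\rceil$ until one $t$-serves all but at most a $16/\sqrt t$ fraction of $R$. Assign it to the layers of $R$ that it serves, and remove them from $R$.
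3. Draw pairs $(A,Z)$ until each layer of $R$ is $10^6t$-served by $A$ or $Z$. Assign these layers accordingly.
4. Average each layer over its assigned set.

## 4 Robustness and Resilience Analysis

### 4.1 Robustness analysis

**Definition 2 (Layer-wise $\kappa$-robustness).** A rule is *layer-wise $\kappa$-robust* if, for every input, every $\mathcal B\subseteq[n]$ of size $h$ and every layer $l$,
$$\|\hat x^l-\bar x^l_{\mathcal B}\|^2\le\kappa V^l_{\mathcal B}.$$
It is so *in expectation* if this holds with the left side averaged over the rule's randomness. Let $\kappa_g\in[0,\infty]$ be the infimum of the $\kappa$ for which a layer-wise $\kappa$-robust $g$-set filter exists.

Equivalently, the rule is $(f,\kappa)$-robust [1] for every squared norm $\sum_lc_l\|x^l\|^2$ with $c_l>0$. The adversary is the usual one and controls the same clients in all layers.

Let $\mathrm{Cov}(n,f,g)$ be the least number of $f$-subsets of $[n]$ such that every set of at most $g$ clients lies inside one of them. It is infinite for $g>f$.

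**Theorem 1 (Exact breakdown).** *We have $\kappa_g<\infty$ if and only if $L<\mathrm{Cov}(n,f,g)$. The same criterion holds for weighted filters and for robustness in expectation. For $g\le f$,*
$$\varepsilon^{-g}\le\mathrm{Cov}(n,f,g)\le(9/\varepsilon)^g .$$

*Proof.* See Appendix 7.2.

**Theorem 2 (Optimal coefficient).** *Let $\Phi_1=L$ and $\Phi_g=(L/\ln L)^{2/(g+1)}$ for $g\ge2$. There are absolute constants $c,C>0$ such that, for all $1\le g\le f$,*
$$c\min\{1,\varepsilon\Phi_g\}\ \le\ \min\{1,\kappa_g\}\ \le\ C\min\{1,\varepsilon\Phi_g\}.$$
*The lower bound also holds for weighted filters. If $g\ge2$ and $\varepsilon\Phi_g\le c$, Algorithm 1 with a suitable $t$ is layer-wise $C\varepsilon\Phi_g$-robust on every run and has polynomial expected running time.*

*Proof.* See Appendices 7.3 and 7.4.

*Remark.* **(1) The exponent.** A sample of size $s$ contains a flagged client with probability $O(\varepsilon s)$. Its normalized squared error exceeds $t\varepsilon$ with probability $O(1/(st\varepsilon))$. Balancing the two, each set reduces the number of unserved layers by a factor of order $\sqrt t$. The last two sets together serve $t^{3/2}\ln t$ layers. **(2) Sparsification.** The hard inputs have at most two nonzero entries per client and layer, so Top-$k$ with $k\ge2L$ leaves them unchanged.

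**Theorem 3 (Number of benign sets).** *Fix $K\ge1700$. Let $L\ge3$ and $\ln L\le f\le n/16$.*

*(a) The least $g$ for which some $g$-set filter is layer-wise $K\varepsilon$-robust is $\Theta(\log L)$.*

*(b) If all $d_l\ge n$, the least $g$ for which some $g$-set filter is layer-wise $K\varepsilon$-robust in expectation is*
$$\Theta\Big(\log\log L+\frac{\log L}{\log(1/\varepsilon)}\Big).$$

*Logarithms are natural, and the implied constants depend only on $K$.*

*Proof.* See Appendix 7.5.

### 4.2 Resilience analysis

The standard descent argument shows what Definition 2 gives in training. Let $\mathcal L_{\mathcal B}$ be the average benign loss, and let $\nabla_l$ be the gradient in layer $l$.

**Assumption 1.** There are $\mu_l>0$ such that, for all $\theta$ and $v$,
$$\mathcal L_{\mathcal B}(\theta+v)\le\mathcal L_{\mathcal B}(\theta)+\langle\nabla\mathcal L_{\mathcal B}(\theta),v\rangle+\sum_l\frac{\mu_l}2\|v^l\|^2 .$$
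Benign clients send their gradients, and these satisfy $V^l_{\mathcal B}\le\zeta_l$.

**Proposition 1.** *Under Assumption 1, the iteration $\theta^l\leftarrow\theta^l-\hat x^l/\mu_l$ with a layer-wise $\kappa$-robust rule satisfies*
$$\frac1T\sum_{k=0}^{T-1}\sum_l\frac{\|\nabla_l\mathcal L_{\mathcal B}(\theta_k)\|^2}{\mu_l}\le\frac{2(\mathcal L_{\mathcal B}(\theta_0)-\inf\mathcal L_{\mathcal B})}T+\kappa\sum_l\frac{\zeta_l}{\mu_l}.$$

*Proof.* A step increases the loss by at most $\sum_l(\|\hat x^l-\nabla_l\mathcal L_{\mathcal B}\|^2-\|\nabla_l\mathcal L_{\mathcal B}\|^2)/(2\mu_l)$. Apply Definition 2 and sum over the steps. ∎

*Remark.* With only a whole-model guarantee, this argument gives the larger floor $\kappa\sum_l\zeta_l/\min_l\mu_l$, in which a noisy layer is charged at the largest step size of any layer.

## 5 Evaluation

We ran no experiments. The table evaluates our bounds up to constants, within the ranges of the theorems.

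| Benign sets | Breakdown point | Best coefficient |
|---|---|---|
| 1 (model-wise) | $1/L$ | $\varepsilon L$ |
| 2 | $L^{-1/2}$ | $\varepsilon(L/\ln L)^{2/3}$ |
| 3 | $L^{-1/3}$ | $\varepsilon(L/\ln L)^{1/2}$ |
| $\lfloor\log_2L\rfloor+1$ or more | constant | $\varepsilon$ |

Theorem 1 also gives exact answers at practical sizes. Take $n=64$ and the 25% attack ratio of [15]. Replacing each point of the affine plane of order 4 by four clients shows that $\mathrm{Cov}(64,16,2)\le20$. Counting triples gives $\mathrm{Cov}(64,16,3)\ge\binom{64}3/\binom{16}3>74$. So for a model with 20 to 74 layers, the least number of benign sets giving any finite coefficient is exactly three.

## 6 Conclusion

Protecting every layer on its own scale requires more than one selection, but far fewer than one per layer. We determined the trade-off up to absolute constants, which are large and not optimized. We have not determined the order of $\kappa_g$ between the value one and breakdown, or in general for $g>f$.

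## 7 Appendix

### 7.1 Proof preliminaries

**Useful inequalities.** We use three published results.

- *Pinelis* [12, Theorem 3.4]. If $X_i$ are independent centered Euclidean vectors with $\|X_i\|\le1$ and $\sum_i\mathbb E\|X_i\|^2\le v$, then $\Pr(\|\sum_iX_i\|\ge a)\le2(ev/a)^a$ for $a>0$.
- *Finner* [5]. If $H_j\ge0$ are functions of independent variables, and each variable enters at most $D$ of them, then $\mathbb E\prod_jH_j\le\prod_j(\mathbb EH_j^D)^{1/D}$.
- *Harris* [8]. Increasing events $E_a$ of finitely many independent Bernoulli variables satisfy $\Pr(\bigcap_aE_a)\ge\prod_a\Pr(E_a)$.

In the next two lemmas we fix a layer and drop its index. Part (i) below is a standard nearest-neighbor estimate; compare [1].

**Lemma 1.** *Let $|\mathcal B|=h$.*

*(i) $V_Q\le2V_{\mathcal B}$ and $\|\bar x_Q-\bar x_{\mathcal B}\|\le(1+\sqrt2)\sqrt{fhV_{\mathcal B}}/(n-2f)$.*

*(ii) $|F|\le2f$, $\|y_i\|^2\le1/\varepsilon$ and $\sum_i\|y_i\|^2\le n$. If a set $I$ omits at most $\alpha n$ clients, then $\|\sum_{i\in I}y_i\|\le n(\sqrt\varepsilon+\sqrt\alpha)$.*

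*(iii) If $\varepsilon\le1/4$ and $S\ne\emptyset$ avoids $F$, then $\|\bar x_S-\bar x_{\mathcal B}\|^2\le(4\|\bar y_S\|^2+50\varepsilon)V_{\mathcal B}$.*

*Proof.* (i) The minimum score is at least $hV_Q$. It is at most $h^{-1}\sum_{i,j\in\mathcal B}\|x_i-x_j\|^2=2hV_{\mathcal B}$. With $m=|Q\setminus\mathcal B|\le f$,
$$(h-m)(\bar x_Q-\bar x_{\mathcal B})=\sum_{Q\setminus\mathcal B}(x_i-\bar x_Q)-\sum_{\mathcal B\setminus Q}(x_i-\bar x_{\mathcal B}).$$
By Cauchy–Schwarz, the right side has norm at most $\sqrt{fhV_Q}+\sqrt{fhV_{\mathcal B}}$.

(ii) Markov's inequality gives $|F\cap Q|\le\varepsilon h\le f$. The next two bounds follow from the definition of $y_i$. The centered vectors sum to zero over $Q$, so Cauchy–Schwarz on $F\cap Q$ gives $\|\sum_iy_i\|\le\sqrt{fh}\le n\sqrt\varepsilon$. Omitting $\alpha n$ terms changes this sum by at most $n\sqrt\alpha$.

(iii) We have $\bar x_S-\bar x_Q=\sqrt{V_Q}\,\bar y_S$, and (i) gives $\|\bar x_Q-\bar x_{\mathcal B}\|\le5\sqrt{\varepsilon V_{\mathcal B}}$. Now use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

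Thus, for $\varepsilon\le1/4$, a filter that $t$-serves every layer is layer-wise $(4t+50)\varepsilon$-robust.

**Lemma 2.** *A uniform $s$-subset $S$ meets $F$ with probability at most $2\varepsilon s$, and $\mathbb E\|\bar y_S\|^2\le\varepsilon+1/s$. If $4\le t\le\varepsilon^{-2}$ and $s=\lceil1/(\varepsilon\sqrt t)\rceil$, then $S$ fails to $t$-serve the layer with probability at most $8/\sqrt t$.*

*Proof.* The first claim is a union bound. By Lemma 1(ii), $\|\mathbb E\bar y_S\|\le\sqrt\varepsilon$ and $\mathbb E\|\bar y_S-\mathbb E\bar y_S\|^2\le1/s$, which gives the second. For the third, $1\le s\varepsilon\sqrt t\le2$, and Chebyshev's inequality bounds the failure probability by
$$2\varepsilon s+\frac1{s\varepsilon(\sqrt t-1)^2}\le\frac4{\sqrt t}+\frac4{\sqrt t}.\qquad∎$$

### 7.2 Proof of Theorem 1

Suppose $L<\mathrm{Cov}(n,f,g)$. Then some set $P$ of at most $g$ clients lies in none of the $f$-sets $[n]\setminus Q^l$. Use the singletons of $P$, and assign to layer $l$ a client $i\in P\cap Q^l$. Since $\|x_i^l-\bar x^l_{Q^l}\|^2\le hV^l_{Q^l}$, Lemma 1(i) gives a finite coefficient.

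Conversely, let $E_1,\dots,E_L$ be a covering by $f$-sets, with repetitions allowed. Put $x_i^l=(1,\mathbf 1[i\in E_l])$. Here and below, unused coordinates and layers are zero. For $\mathcal B=[n]\setminus E_l$, layer $l$ has variance zero. A finite coefficient therefore forces $\hat x^l=(1,0)$ for every $l$, almost surely if the rule is randomized. So the weight vector of layer $l$ is nonzero and vanishes on $E_l$. Choose one client from the support of each nonzero weight vector. Some $E_l$ contains all the chosen clients, a contradiction.

For $g\le f$, counting gives $\mathrm{Cov}(n,f,g)\ge\binom ng/\binom fg\ge\varepsilon^{-g}$. Put
$$b=\lfloor f/g\rfloor\ge f/(2g).\tag{1}$$
Split the clients into $N=\lceil n/b\rceil\le3g/\varepsilon$ groups of size at most $b$. The unions of $g$ groups, padded to size $f$, form a covering with at most $\binom Ng\le(eN/g)^g\le(9/\varepsilon)^g$ members. ∎

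### 7.3 Proof of Theorem 2: upper bound

**Lemma 3.** *There is an absolute constant $t_0$ with the following property. Let $t\ge t_0$, $\varepsilon t\le1/4$ and $|R|\le t^{3/2}\ln t$. With probability at least $1/2$, every layer of $R$ is $10^6t$-served by $A$ or $Z$.*

*Proof.* The set $I$ omits at most $2f|R|/r\le2\varepsilon tn\le n/2$ clients. By Lemma 1(ii),
$$\Big\|\sum_{i\in I}y_i^l\Big\|\le3n\sqrt{\varepsilon t}.\tag{2}$$
For $l\in R$, the set $F^l$ cannot contain both an $i\in A$ and a $j\in Z$, because then $i\in\Gamma_j\cap A$. It suffices to show that both sets are nonempty and have small means in all layers of $R$.

*The set $A$.* Let $\xi_i=\mathbf 1[i\in A]$. We have $\mathbb E|A|\ge qn/2\ge\sqrt t/24$. By Chebyshev's inequality, $|A|\ge qn/4$ except with probability $96/\sqrt t$.

The vectors $\sqrt\varepsilon(\xi_i-q)y_i^l$, $i\in I$, have norm at most 1 and total variance at most $q\varepsilon n\le t^{-1/2}$. By Pinelis' inequality, their sum has norm at most 4 except with probability $t^{-2}$. Since $qn\sqrt{\varepsilon t}=1/(48\sqrt\varepsilon)$, (2) then gives
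$$\Big\|\sum_{i\in A}y_i^l\Big\|\le3qn\sqrt{\varepsilon t}+\frac4{\sqrt\varepsilon}=195\,qn\sqrt{\varepsilon t}.$$
Hence $\|\bar y_A^l\|\le780\sqrt{\varepsilon t}$.

*The set $Z$.* Let $\chi_j=\mathbf 1[j\in Z]$ for $j\in I$. Since $|\Gamma_j|\le D\le3fr$, each $\chi_j$ has mean
$$\pi=(1-q)^D\ge e^{-2qD}\ge t^{-1/8}.$$
The relation $i\in\Gamma_j$ is symmetric, so each $\xi_i$ enters at most $D$ of the $\chi_j$. Each thinning coin enters only one. Finner's inequality and Hoeffding's lemma give, for real $a_j$,
$$\mathbb E\exp\Big(\sum_ja_j(\chi_j-\pi)\Big)\le\exp\Big(\frac D8\sum_ja_j^2\Big).$$
Take vectors $z_j$ with $\sum_j\|z_j\|^2\le n$, and put $W=\sum_j(\chi_j-\pi)z_j$. With an independent standard Gaussian vector $\gamma$,
$$\mathbb Ee^{\|W\|^2/(Dn)}=\mathbb Ee^{\sqrt{2/(Dn)}\langle\gamma,W\rangle}\le\mathbb E\exp\Big(\frac1{4n}\sum_j\langle\gamma,z_j\rangle^2\Big)\le\sqrt2 .$$
The last step holds because the quadratic form is positive semidefinite with trace at most $1/4$. So, except with probability $\sqrt2\,t^{-2}$,
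$$\|W\|^2\le2Dn\ln t\le6\varepsilon n^2\sqrt t\ln^2t\le\tfrac14\pi^2n^2\varepsilon t,$$
provided that $24\ln^2t\le t^{1/4}$. Taking $z_j=1$ gives $|Z|\ge\pi n/2-\pi n/4=\pi n/4$. Taking $z_j=y_j^l$ and using (2) gives $\|\bar y_Z^l\|\le14\sqrt{\varepsilon t}$.

The total failure probability is at most $96/\sqrt t+3(|R|+1)t^{-2}$, which is below $1/2$ for large $t_0$. ∎

Put $t=K_0\Phi_g$ with $K_0=\max\{t_0,1024\}$. If $\varepsilon t>1/4$, the upper bound holds with $C\ge4K_0$. So assume $\varepsilon t\le1/4$.

For $g=1$, select the clients flagged in no layer. At most $2\varepsilon Ln\le n/2$ clients are omitted, so this set $25L$-serves every layer by Lemma 1(ii).

For $g\ge2$, the bound $\ln L\le\sqrt L$ gives $\ln t\ge(\ln L)/(g+1)$. Therefore
$$t^{(g+1)/2}\ln t\ge\frac{32^{g+1}L}{g+1}\ge16^{g-2}L .$$
After step 2 of Algorithm 1 we thus have $|R|\le L(16/\sqrt t)^{g-2}\le t^{3/2}\ln t$, and Lemma 3 applies. Each draw in step 2 succeeds with probability at least $1/2$, by Lemma 2 and Markov's inequality. So does each draw in step 3, by Lemma 3. Every layer ends up $10^6t$-served, and Lemma 1(iii) completes the proof. ∎

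### 7.4 Proof of Theorem 2: lower bound

We prove the bound for weighted filters. Let $\kappa$ be the coefficient of such a filter.

**Baseline.** As in [1], let $f$ clients send a common unit vector and let the others send zero. Taking $\mathcal B$ to be the zeros forces the output zero. Taking $\mathcal B$ to contain the $f$ unit vectors then gives
$$\kappa\ge f/(n-2f)\ge\varepsilon.\tag{3}$$

**One set.** By (3) we may assume $\varepsilon\le1/4$. Take $M=\min\{L,\lfloor1/(2\varepsilon)\rfloor\}\ge2$ disjoint groups of $f$ clients. In layer $l\le M$, group $l$ sends $(1,M)$, the other groups send $(1,0)$, and all remaining clients send zero. If $\mathcal B$ omits group $l$, this layer has mean $(u,0)$ and variance at most $u$, where $u=(M-1)f/h$.

If $\kappa<u/4$, the error in each of these layers is below $u/2$. The groups then have total weight above $u/2$, so some group $l$ has weight above $u/(2M)$. The second coordinate of $\hat x^l$ exceeds $u/2$, a contradiction. Hence $\kappa\ge\varepsilon M/8\ge\min\{1,\varepsilon L\}/32$.

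**Several sets.** We use the following construction.

**Lemma 4.** *Let $g\le f$, and let $s$ be a positive multiple of 10 with $\varepsilon s^2\le1/2$ and $L\ge(240s)^{g+1}\ln s$. Then $\kappa\ge\varepsilon s^2/64$.*

*Proof.* Take $N=gs^2$ disjoint groups of $b$ clients, with $b$ as in (1). The other clients are *idle* and always send zero. There are at least $n/2$ of them. Put $u=Nb/h\ge\varepsilon s^2/2$, and suppose that $\kappa<u/32$.

*Step 1: the layers.* A layer is specified by $g$ permutations $\rho_1,\dots,\rho_g$ of $[N]$. Group $j$ has rank $\sigma(j)=\min_a\rho_a(j)$ and sends $(1,v_j)$, where
$$v_j=s/\sigma(j)\ \text{ if }\sigma(j)\ge2,\qquad v_j=5N\ \text{ if }\sigma(j)=1 .$$
Each rank occurs at most $g$ times. Test the layer against a set $\mathcal B$ that omits the groups of rank one, together with enough idle clients to make $f$ in all. We have
$$\sum_{\sigma(j)\ge2}v_j^2\le gs^2\sum_{i\ge2}i^{-2}\le N .$$
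Thus $V_{\mathcal B}\le2u$. The benign mean has first coordinate at least $3u/4$ and, by Cauchy–Schwarz, second coordinate at most $u$.

*Step 2: each weight vector gives a pattern.* The error in every layer is below $u/4$. So a weight vector used by a layer gives the groups total weight above $u/2$, and it produces a second coordinate below $5u/4$. If $p_j$ is the share of group $j$ in that total weight, then
$$\sum_jp_jv_j<5/2.\tag{4}$$
Put $m_j=\max\{1,\lfloor2sp_j/5\rfloor\}$ if $p_j\ge1/(2N)$, and $m_j=0$ otherwise. When $p_j\ge1/(2N)$, (4) rules out $\sigma(j)=1$ and then gives $\sigma(j)>2sp_j/5$. Hence
$$\sigma(j)>m_j\quad\text{for all }j,\text{ in every layer that uses this weight vector.}\tag{5}$$
The groups with $p_j\ge1/(2N)$ have total share at least $1/2$, and each has $m_j\ge sp_j/5$. So $\sum_jm_j\ge k:=s/10$. Decrease entries until the sum is exactly $k$, which preserves (5).

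Call a vector in $\mathbb Z_{\ge0}^N$ with sum $k$ a *pattern*. There are at most $N^k$ patterns. A permutation $\rho$ *catches* $m$ if $\rho(j)\le m_j$ for some $j$, and a layer catches $m$ if one of its permutations does. By (5), no layer can catch the patterns of all the weight vectors in use.

*Step 3: a random layer catches any $g$ patterns.* By Bonferroni's inequality, a uniform permutation catches a given pattern with probability at least
$$\frac kN-\frac{k^2}{2N(N-1)}\ge\frac k{2N}=\frac1{20gs}.$$
Fix $g$ patterns. Let $P_\nu$ be the probability that each is caught by at least one of $\nu$ independent uniform permutations. If this happens, at most $g$ of the permutations already suffice, so $P_\nu\le2^\nu P_g$.

Now let $\nu$ be Poisson with mean $g$. The events that the different permutations of $[N]$ appear in the sample are then independent, and catching a pattern is an increasing event. Harris' inequality gives
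$$e^gP_g=\mathbb E[2^\nu]P_g\ge\mathbb EP_\nu\ge(1-e^{-1/(20s)})^g .$$
Therefore $P_g\ge(60s)^{-g}$.

*Step 4: the hard input.* Draw the $L$ layers independently. The probability that there is a $g$-tuple of patterns which no layer catches in full is at most
$$N^{kg}\exp(-L(60s)^{-g}).$$
This is below one, because $kg\ln N\le g^2s\ln s$ while $L(60s)^{-g}\ge240\cdot4^gs\ln s$. So there is an input in which every $g$-tuple is caught by some layer. Running the filter on this input contradicts Step 2. ∎

For $g\ge2$, let $s_*=\min\{\sqrt{\Phi_g}/240,(2\varepsilon)^{-1/2}\}$. If $s_*<10$, then $\min\{1,\varepsilon\Phi_g\}\le2400^2\varepsilon$, and (3) suffices. Otherwise take a multiple $s$ of 10 in $[s_*/2,s_*]$. Then $(240s)^{g+1}\le L/\ln L$ and $s\le L$, so Lemma 4 applies. It gives $\kappa\ge\varepsilon s_*^2/256\ge c\min\{1,\varepsilon\Phi_g\}$. ∎

### 7.5 Proof of Theorem 3

For both lower bounds we may assume $g\le f$, since otherwise $g>\ln L$. Theorem 1 then gives
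$$L<(9/\varepsilon)^g.\tag{6}$$

**Part (a).** By Lemma 2 with $t=256$, some set 256-serves at least half of any given collection of layers. So $\lfloor\log_2L\rfloor+1$ sets give the coefficient $1074\varepsilon$.

For the lower bound, let $c\le1$ be the constant of Theorem 2. If $K\varepsilon\ge c$, then (6) gives $g\ge\ln L/\ln(9K/c)$. Otherwise Theorem 2 gives $L^{1/(g+1)}\le\Phi_g\le K/c$. In both cases $g=\Omega_K(\log L)$.

**Part (b), upper bound.** Fix the input and a probability vector $\lambda$ on the layers. Put
$$\beta_j=\min\{1.5^{j-1},\log_2(1/(8\varepsilon))\}\ge1,\qquad\delta_j=2^{-\beta_j}.$$
Start with $R_0=[L]$. At step $j$, draw a uniform set $S_j$ of size $\lfloor\delta_j/(8\varepsilon)\rfloor\ge\delta_j/(16\varepsilon)$. Let $R_j$ contain the layers of $R_{j-1}$ whose flagged set meets $S_j$, and assign $S_j$ to $R_{j-1}\setminus R_j$. By Lemma 2 and Markov's inequality, each of the bounds
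$$|R_j|\le\delta_j|R_{j-1}|,\qquad\lambda(R_j)\le\delta_j\lambda(R_{j-1}),\qquad\sum_{l\in R_{j-1}}\lambda_l\|\bar y^l_{S_j}\|^2\le\frac{68\varepsilon}{\delta_j}\lambda(R_{j-1})$$
fails with probability at most $1/4$. Choose $S_j$ satisfying all three.

No layer remains once $\sum_{j\le g}\beta_j>\log_2L$. This takes $g=O(\log\log L+\log L/\log(1/\varepsilon))$ steps. For $j\ge3$ we have $\beta_j\le\beta_{j-1}+\beta_{j-2}$, so
$$\sum_l\lambda_l\|\bar y^l_{S_{a(l)}}\|^2\le68\varepsilon\sum_j\frac{\delta_1\cdots\delta_{j-1}}{\delta_j}\le68\varepsilon\Big(2+\sqrt2+\sum_{j\ge3}2^{3-j}\Big)\le408\varepsilon .$$
There are finitely many selections of at most $g$ sets, with assignments, in which every layer avoids its flagged set. We have found a good one for each $\lambda$. By the minimax theorem, some distribution over these selections has $\mathbb E\|\bar y^l_{S_{a(l)}}\|^2\le408\varepsilon$ for every $l$. Lemma 1(iii) gives the coefficient $1682\varepsilon$.

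**Part (b), lower bound.** Inequality (6) gives $g=\Omega(\log L/\log(1/\varepsilon))$. For the other term, put $N=\lfloor\min\{L^{1/g},1/(2\varepsilon)\}\rfloor$ and $\Lambda=64gK$. We claim that
$$N\le\Lambda^{2^{g-1}}.\tag{7}$$
We may assume $N\ge4g$. Take $N$ groups of $b$ clients, leave the other clients idle, and put $u=Nb/h$. Use one layer for each $\tau\in[N]^g$. In that layer, group $j$ sends
$$e_0+e_j+H\,\mathbf 1[j\text{ occurs in }\tau]\,e_{N+1},$$
where $e_0,\dots,e_{N+1}$ are orthonormal. Test the layer against a set $\mathcal B$ that omits the groups in $\tau$ and enough idle clients. Then $V_{\mathcal B}\le2u$.

Some outcome of the filter therefore has squared error at most $2uK\varepsilon$ on average over these layers. Fix it. If $H^2>2uK\varepsilon n^2N^g$, no layer $\tau$ uses a set that meets a group in $\tau$.

Suppose a layer uses a set that meets $s\le N/4$ groups. If the groups receive total weight at most $u/2$, the $e_0$ coordinate has error at least $u/4$. Otherwise the errors in the $s$ corresponding coordinates $e_j$ sum to at least $u/2-su/N\ge u/4$. Either way, the squared error is at least $u^2/(16\max\{s,1\})$.

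Pad the selection to exactly $g$ sets by repetition. Order the sets so that they meet $s_1\ge\dots\ge s_g$ groups. We have $s_g=0$, since otherwise some $\tau$ would exclude every set. Let $J$ be the first index with $s_J=0$, and put $\alpha_j=\max\{s_j,1\}/N$.

For $j\le J$, a fraction $\alpha_1\cdots\alpha_{j-1}$ of the layers have group $\tau_a$ meeting $S_a$ for all $a<j$. These layers use sets that meet at most $s_j$ groups. If $s_j\le N/4$, it follows that
$$2uK\varepsilon\ge\alpha_1\cdots\alpha_{j-1}\frac{u^2}{16N\alpha_j}.$$
Since $u/N\ge\varepsilon/(2g)$, we obtain $\alpha_j\ge\alpha_1\cdots\alpha_{j-1}/\Lambda$. This also holds trivially if $s_j>N/4$. Induction gives $\alpha_j\ge\Lambda^{-2^{j-1}}$, and $\alpha_J=1/N$ proves (7).

Finally, (6) gives $L^{1/g}\le36N$. With (7),
$$\ln L\le g\big(\ln36+2^{g-1}\ln(64gK)\big)=O_K(4^g),$$
so $g=\Omega_K(\log\log L)$. ∎
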